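# A short proof of the epi-convergence of regularized generalized eigenvalue functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum generalized eigenvalue $\lambda_{\max}(X,Y)$ of two positive semidefinite matrices can jump or become infinite where $Y$ is singular. Nishioka and Kanno proved that the regularization $\lambda_{\max}(X,Y+\epsilon I)$ is continuous and epi-converges to it as $\epsilon\to0$. We give a short proof of this theorem from the definitions. The epigraph of the regularization lies between the original epigraph and a translate of it by a vector of length $\epsilon$, and the convergence follows from the triangle inequality. The Pompeiu–Hausdorff distance between the two epigraphs is in fact exactly $\epsilon$. We also recover the consequences for topology optimization.

## 1 Introduction

In topology optimization, members of a structure are allowed to vanish, so its stiffness and mass matrices may become singular. Objective functions given by generalized eigenvalues of these matrices can then be unbounded or discontinuous [2].

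Nishioka and Kanno [1] handle this difficulty by extending $\lambda_{\max}(X,Y)$ to all pairs of positive semidefinite matrices and approximating it by $\lambda_{\max}(X,Y+\epsilon I)$. Their main result [1, Theorem 5] states that the approximation is continuous and epi-converges to the extended function. Their proof, the only one we know of, has four steps.

1. The extended function is described by a matrix inequality. This uses an inclusion of kernels, obtained from a sequence of diverging Rayleigh quotients.
2. Continuity is reduced to that of a standard eigenvalue through an inverse matrix square root.
3. Epi-convergence is reduced to pointwise convergence by a theorem on monotone sequences of functions [3, Proposition 7.4(d)].
4. The pointwise limit is computed in three cases, according to the kernels of $X$ and $Y$.

In this paper, we use the fact that adding $\epsilon I$ is a translation of the variable, and we compare the epigraphs directly. Our contributions are the following.

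- We prove the full theorem without invoking any result of [1] or any theorem on epi-convergence.
  - Steps 3 and 4 are replaced by two inclusions of sets. No pointwise limit is computed, and the kernels of $X$ and $Y$ are never compared.
  - Step 1 reduces to the density of the complement of a proper subspace, and Step 2 to the compactness of the unit sphere.
- The proof gives a stronger conclusion. The epigraphs, although unbounded, converge in the Pompeiu–Hausdorff distance, with a sharp bound.

Several ingredients are known. The description by a matrix inequality (Proposition 1 below) is a form of [1, Theorem 4], and only its proof differs. It has precedents in Boyd and El Ghaoui [4] for positive definite $Y$ and in Achtziger and Kočvara [2] for singular stiffness and mass matrices. The same inequality defines the max-relative entropy in quantum information theory [5]. In that field, a one-sided bound is combined with lower semi-continuity to obtain pointwise limits of regularized divergences; see Matsumoto [6]. Our two inclusions are an epigraphical counterpart of that reasoning. Comparing functions through distances to their epigraphs is also standard [3, Chapter 7], [7].

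## 2 Notation and preliminaries

### 2.1 Notation

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices and $\mathbb S^n_{\succeq0}$ the closed cone of positive semidefinite ones. We write $X\preceq Y$ if $Y-X\in\mathbb S^n_{\succeq0}$. Vectors carry the Euclidean norm, matrices the spectral norm, and product spaces the maximum of the norms of the components. The choice of norms affects only the quantitative statements. The distance from a point to a set is $d(z,C):=\inf_{w\in C}\|z-w\|$.

### 2.2 Generalized eigenvalues

**Definition 1** ([1, Definition 8]). For $X,Y\in\mathbb S^n_{\succeq0}$, let

$$
\lambda_{\max}(X,Y):=
\begin{cases}
\displaystyle\sup_{v\notin\operatorname{Ker}Y}\frac{v^\top Xv}{v^\top Yv} & (Y\ne0),\\[2mm]
\infty & (X\ne0,\ Y=0),\\
0 & (X=Y=0).
\end{cases}
\tag{1}
$$

The denominators in (1) are positive because $Y$ is positive semidefinite. Hence $\lambda_{\max}$ takes values in $[0,\infty]$.

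### 2.3 Epi-convergence

Let $D$ be a closed subset of a finite-dimensional normed space. The epigraph of $f:D\to(-\infty,\infty]$ is

$$
\operatorname{epi}f:=\{(x,\alpha)\in D\times\mathbb R\mid f(x)\le\alpha\}.
$$

It is closed exactly when $f$ is lower semi-continuous.

**Definition 2** (Epi-convergence [3]). The inner and outer limits of a sequence of sets $C^k$ are, respectively,

$$
\{z\mid\limsup_{k\to\infty}d(z,C^k)=0\}
\quad\text{and}\quad
\{z\mid\liminf_{k\to\infty}d(z,C^k)=0\}.
$$

Functions $f^\epsilon$ *epi-converge* to $f$ as $\epsilon\to0$ if, for every sequence of positive numbers $\epsilon_k\to0$, both limits of $\operatorname{epi}f^{\epsilon_k}$ equal $\operatorname{epi}f$.

## 3 General results

For $\epsilon>0$, let $E$ and $E^\epsilon$ be the epigraphs of $\lambda_{\max}(\cdot,\cdot)$ and $\lambda_{\max}(\cdot,\cdot+\epsilon I)$. Both functions are taken on $\mathbb S^n_{\succeq0}\times\mathbb S^n_{\succeq0}$.

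### 3.1 Epigraph of the extended function

**Proposition 1.** *For $X,Y\in\mathbb S^n_{\succeq0}$ and $\alpha\in\mathbb R$,*

$$
\lambda_{\max}(X,Y)\le\alpha
\iff
\alpha\ge0\ \text{ and }\ X\preceq\alpha Y.
\tag{2}
$$

*In particular, $E$ is closed.*

*Proof.* Both sides are false if $\alpha<0$, so let $\alpha\ge0$. If $Y=0$, both sides say that $X=0$. If $Y\ne0$, the left side says that $v^\top(\alpha Y-X)v\ge0$ for all $v$ outside the proper subspace $\operatorname{Ker}Y$. Such vectors are dense in $\mathbb R^n$, so by continuity this is equivalent to the same inequality for all $v$. This proves (2). The conditions on the right of (2) are preserved under limits, so $E$ is closed. ∎

### 3.2 Epi-convergent approximation

The following is [1, Theorem 5], with the estimate (3) added.

**Theorem 2.** *For every $\epsilon>0$, the function $\lambda_{\max}(\cdot,\cdot+\epsilon I)$ is real-valued and continuous on $\mathbb S^n_{\succeq0}\times\mathbb S^n_{\succeq0}$. As $\epsilon\to0$, it epi-converges to the function $\lambda_{\max}$ of (1). Moreover,*

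$$
d(z,E)-\epsilon\le d(z,E^\epsilon)\le d(z,E)
\qquad(z\in\mathbb S^n\times\mathbb S^n\times\mathbb R).
\tag{3}
$$

*Proof.* Since $Y+\epsilon I$ is positive definite, (1) gives

$$
\lambda_{\max}(X,Y+\epsilon I)=\sup_{\|v\|=1}\frac{v^\top Xv}{v^\top Yv+\epsilon}.
$$

The quotient is continuous in $(X,Y,v)$. By compactness, it is bounded and uniformly continuous when $\|v\|=1$ and $X,Y$ range over a bounded subset of $\mathbb S^n_{\succeq0}$. Hence the supremum is finite and continuous in $(X,Y)$.

Next, we have

$$
E\ \subseteq\ E^\epsilon\ \subseteq\ E-(0,\epsilon I,0).
\tag{4}
$$

The first inclusion follows from (2), since $\alpha Y\preceq\alpha(Y+\epsilon I)$ for $\alpha\ge0$. The second holds by definition: if $(X,Y,\alpha)\in E^\epsilon$, then $(X,Y+\epsilon I,\alpha)\in E$.

The translation in (4) has length $\epsilon$, so the triangle inequality gives (3). Thus $d(z,E^\epsilon)\to d(z,E)$ for every $z$. Since $E$ is closed, this limit is zero exactly when $z\in E$. Both limits in Definition 2 therefore equal $E$. ∎

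This completes the proof of the main theorem. The rest of the paper records consequences.

**Remark 1** (Sharpness). The Pompeiu–Hausdorff distance between $E$ and $E^\epsilon$ is exactly $\epsilon$. Since $E\subseteq E^\epsilon$, this distance is $\sup_{z\in E^\epsilon}d(z,E)$, which is at most $\epsilon$ by (3).

For the reverse inequality, take $z_t:=(t\epsilon I,0,t)\in E^\epsilon$ with $t>0$. If $(X,Y,\alpha)\in E$ is at distance $r$ from $z_t$, then (2) gives

$$
t\epsilon-r\le\|X\|\le\alpha\|Y\|\le(t+r)r.
$$

So either $r>\epsilon$, or $t\epsilon\le r(t+\epsilon+1)$. In both cases $r\ge t\epsilon/(t+\epsilon+1)$. Hence $d(z_t,E)\to\epsilon$ as $t\to\infty$.

**Remark 2** (Pointwise convergence). The limit computed in [1] follows as well. By the closedness of $E$ and the first inclusion in (4),

$$
\lambda_{\max}(X,Y)
\le\liminf_{\epsilon\to0}\lambda_{\max}(X,Y+\epsilon I)
\le\limsup_{\epsilon\to0}\lambda_{\max}(X,Y+\epsilon I)
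\le\lambda_{\max}(X,Y).
$$

In applications, the matrices depend on a design variable. Let $S\subseteq\mathbb R^m$ be closed, let $A,B:S\to\mathbb S^n_{\succeq0}$ be continuous, and put

$$
g(x):=\lambda_{\max}(A(x),B(x)),\qquad
g^\epsilon(x):=\lambda_{\max}(A(x),B(x)+\epsilon I).
$$

**Corollary 3** (cf. [1, Corollary 6]). *The function $g$ is nonnegative and lower semi-continuous on $S$. The functions $g^\epsilon$ are real-valued and continuous, satisfy $g^\epsilon\le g$, and epi-converge to $g$.*

*Proof.* All claims except the last follow by composing with $(A,B)$ in Proposition 1, Theorem 2 and (4).

Let $\epsilon_k\to0$. Since $g^{\epsilon_k}\le g$, the inner limit of $\operatorname{epi}g^{\epsilon_k}$ contains $\operatorname{epi}g$. Conversely, let $(x,\alpha)$ belong to the outer limit. By (2), along a subsequence there are points $(x^k,\alpha_k)\to(x,\alpha)$ with

$$
x^k\in S,\qquad \alpha_k\ge0,\qquad A(x^k)\preceq\alpha_k\bigl(B(x^k)+\epsilon_kI\bigr).
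$$

Passing to the limit and using (2) again gives $(x,\alpha)\in\operatorname{epi}g$. The inner limit is contained in the outer one, so both equal $\operatorname{epi}g$. ∎

**Remark 3.** The estimate (3) concerns the matrix variables and need not survive composition. Take $n=m=1$, $S=[0,1]$ and $A(x)=B(x)=x^3$. Then $g(0)=0$ and $g=1$ elsewhere. For $\epsilon\le1/8$, the point $(\epsilon^{1/3},1/2)\in\operatorname{epi}g^\epsilon$ is at distance $\epsilon^{1/3}$ from $\operatorname{epi}g$.

## 4 Robust compliance and eigenfrequency optimization

### 4.1 Formulations

Let the stiffness and mass matrices $K,M:\mathbb R^m_{\ge0}\to\mathbb S^n_{\succeq0}$ be continuous. Let $Q\in\mathbb R^{n\times d}$ describe the uncertain load, let $l\in\mathbb R^m$ have positive components, and let $V_0>0$. The two problems treated in [1] minimize $g$ over $S$ with the following data.

| Problem | $A(x)$ | $B(x)$ | $S$ |
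|---|---|---|---|
| Robust compliance | $QQ^\top$ | $K(x)$ | $\{x\in\mathbb R^m_{\ge0}: l^\top x\le V_0\}$ |
| Eigenfrequency | $M(x)$ | $K(x)$ | $\{x\in\mathbb R^m_{\ge0}: l^\top x=V_0\}$ |

### 4.2 Approximations

Both feasible sets are nonempty and compact. The following statement therefore covers the convergence results of [1] for both regularized problems.

**Corollary 4.** *Let $S$ be nonempty and compact, let $\epsilon_k>0$ tend to $0$, and let $x^k$ minimize $g^{\epsilon_k}$ over $S$. Then $g^{\epsilon_k}(x^k)\to\inf_Sg$, and every accumulation point of $\{x^k\}$ minimizes $g$ over $S$.*

*Proof.* Since $g^{\epsilon_k}\le g$, we have $g^{\epsilon_k}(x^k)\le\inf_Sg$. Along any subsequence with $x^k\to x^*$, the pairs $(A(x^k),B(x^k)+\epsilon_kI)$ converge to $(A(x^*),B(x^*))$. The lower semi-continuity of $\lambda_{\max}$ then gives

$$
\inf_Sg\le g(x^*)\le\liminf_k g^{\epsilon_k}(x^k)\le\limsup_k g^{\epsilon_k}(x^k)\le\inf_Sg.
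$$

So $x^*$ is a minimizer, and the values converge to $\inf_Sg$ along this subsequence. By compactness, every subsequence of $\{x^k\}$ has a convergent subsequence. Hence the whole sequence of values converges. ∎

## 5 Conclusion

The epi-convergence theorem of Nishioka and Kanno rests on two facts: the epigraph of $\lambda_{\max}$ is closed, and the regularized epigraph lies between it and a translate of it. These facts treat singular and nonsingular matrices together and give the sharp distance $\epsilon$ between the epigraphs. By Remark 3, the same bound in the design variable would require further assumptions on the matrix-valued functions.
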